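# Agnostic Learning of Mixed Linear Regressions in Polynomial Time from Correlated Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic mixed linear regression the labels are arbitrary, and the learner competes with the best $k$ linear functions under the min-loss. The known guarantees for alternating minimization (AM) and expectation maximization (EM) in this setting are local. They need a starting point near the optimum and bounded misspecification, and they stop at an error floor.

We solve the problem globally when the Gaussian covariates arrive as an autoregressive sequence with correlation $1-\mathrm{poly}(\varepsilon/k)$. For arbitrary bounded labels, in time $\mathrm{poly}(d,k,1/\varepsilon)$, we reach loss $\mathrm{OPT}_k+\varepsilon$ with a predictor that lists $k$ labels. We reach the same loss with $O(k\log^2(k/\varepsilon))$ linear functions. We also list-decode any regressor that fits a $\pi_{\min}$ fraction of the data within $\lambda$, to the optimal error $O(\lambda/\pi_{\min})$. No initialization or separation is used. Two lower bounds show that the form of these results is necessary. Under Learning with Errors, the problem is hard for every correlation up to $1-\varepsilon^{1/7}$, including independent samples. With only $O(k)$ linear functions it is NP-hard, however the data are sampled.

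## 1 Introduction

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$. Mixed linear regression looks for vectors $\theta_1,\dots,\theta_k$, which we call lines, such that $y$ is usually close to one of the numbers $\langle x,\theta_j\rangle$. Most of the literature assumes that the data were generated in this way, with the index $j$ drawn independently of $x$.

Pal et al. [PMSG22] removed this assumption. Their learner answers each $x$ with a list $H(x)$ of labels and pays the *min-loss*
$$
\mathcal L(H)=\mathbb E_{(x,y)\sim\mathcal D}\ \min_{a\in H(x)}(y-a)^2 .
$$
Any $k$ lines define such a predictor. We write $\mathrm{OPT}_k$ for the infimum of their loss.

Ghosh and Mazumdar [GM24] analyzed gradient AM for this loss, and gradient EM for a soft version, under Gaussian covariates. Suppose that each optimal line is responsible for a $\pi_{\min}$ fraction of the data, fits that fraction within $\lambda$, and is separated from the other lines. Started near the optimum, AM then contracts to a radius that their analysis bounds by order $\lambda\pi_{\min}^{-3}\sqrt{d\log d\log(1/\pi_{\min})}$, plus a term that depends on the separation. This leaves the basic question of the agnostic framework:

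> Can loss $\mathrm{OPT}_k+\varepsilon$ be reached in time polynomial in $d$, $k$ and $1/\varepsilon$, with no starting point and no model for the labels?

We show that the answer depends on how the covariates are sampled. For independent covariates it is no, under a standard cryptographic assumption. For slowly varying covariates it is yes.

### 1.1 Setup and Sampling Model

Throughout, $x\sim\mathcal N(0,I_d)$ under $\mathcal D$, and the conditional law $\mathcal D(\cdot\mid x)$ of the label is arbitrary. For a known $\rho\in[0,1)$, a **$\rho$-stream** is a sequence $(x_i,y_i)_{i\ge1}$ with
$$
x_1\sim\mathcal N(0,I_d),\qquad x_{i+1}=\rho x_i+\sqrt{1-\rho^2}\,g_i ,
$$
where the $g_i$ are independent standard Gaussians. Given all covariates, the labels are independent and $y_i\sim\mathcal D(\cdot\mid x_i)$. Every sample has law $\mathcal D$, and $\rho=0$ is the model of [GM24]. The loss is always measured on a fresh sample, independent of the stream.

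Put $\delta=1-\rho$. Our conditions on $\delta$ do not involve $d$, so consecutive covariates, at distance about $\sqrt{2\delta d}$, may be far apart. Consecutive labels need not come from the same line, or from any line. A learner that designs its own covariates can generate a $\rho$-stream before seeing any label, so all our algorithms also apply to non-adaptive designs.

### 1.2 Summary of Contributions

Take $\delta$ to be a sufficiently small inverse polynomial in the parameters other than $d$. We give three polynomial-time algorithms.

1. **Lists of size $k$ (Theorem 2.1).** We learn a predictor that lists $k$ labels and has loss at most $\mathrm{OPT}_k+\varepsilon$.
2. **Lines (Theorem 3.1).** We learn $O(k\log^2(k/\varepsilon))$ lines with loss at most $\mathrm{OPT}_k+\varepsilon$.
3. **Parameters (Theorem 3.2).** Under the mass and misspecification conditions of [GM24], and given a norm bound, we output a short list that approximates each optimal line within $O(\lambda/\pi_{\min})$.

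Theorem 5.1 shows that a polynomially small $\delta$ is necessary for the first two results. Theorem 5.2 shows that the number of lines in the second cannot be reduced to $O(k)$.

Our algorithms are not variants of AM or EM, and we do not improve the bounds of [GM24] for independent samples. The polynomials have large degree, which we have not optimized.

### 1.3 Related works

In the generative model, AM and EM were analyzed in [YCS14, BWY17]. Cao, Qi and Wang [CQW27] recently gave a fully polynomial algorithm from independent samples. It needs Gaussian noise and an index independent of $x$. Work on designed covariates [YPCR19, MP20] is also generative. In the agnostic model, [PMSG22] gives local guarantees and an approximation algorithm exponential in $d$, and [Gho26] extends the convergence analysis of gradient EM to other losses.

List-decodable regression [KKK19, RY20] allows arbitrary outliers. Its algorithms are exponential in a power of the inverse inlier fraction, and there is a superpolynomial statistical query lower bound [DKPPS21]. With queries, multi-index models can be learned agnostically in time polynomial in $d$ and exponential in a power of $1/\varepsilon$ [DKKTZ24]. Liu [Liu25] recovers sums of ridge functions in polynomial time from queries with small pointwise error. The benefit of random-walk examples was shown for DNF formulas in [BMOS05].

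We use several existing ideas.

- Our basic subroutine is a tensor-train truncation [Ose11, CPF+10]. Bakshi et al. [BBK+24] proved that such a truncation is an agnostic learner for quantum states. We estimate the required matrices by the two-point method of [GL89].
- Our list rounding is systematic sampling [Mad49]. It reflects the classical integrality of $k$-median on a line, and a similar rounding is used for list classification in [Pab26].
- The outer loops follow online gradient descent [Zin03], agnostic boosting [KK09] and greedy covering [NWF78].
- Slopes are estimated in [CQW27] by sampling from a squared tensor train. We instead sample in Gaussian directions and read the estimate from a conditional second-moment matrix. The analysis draws on conditioning arguments for de Finetti theorems [BH13] and on the fourth-moment bound for measurements [AE07].
- The cryptographic reduction adapts ideas from continuous LWE [BRST21, GVV22].

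### 1.4 Organization

Section 2 treats list prediction, and Section 3 treats lines and parameters. Section 4 states the two main lemmas and outlines the proofs. Section 5 gives the lower bounds and Section 6 concludes. Complete proofs are in Appendices A–C.

### 1.5 Notation

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Gaussian $L^2$. The letters $c,C$ denote positive universal constants that may change between occurrences. Running times count operations on real numbers, with elementary functions, Gaussian and uniform draws, and Hermitian eigendecomposition available. They also bound the number of samples. The lower bounds concern ordinary randomized algorithms, which read polynomially many bits of each sample.

## 2 Agnostic Mixed Linear Regression with Lists of Size $k$

### 2.1 The Algorithm

**Increments.** Let $\delta\le1/2$, and let $M=O(\delta^{-1}\log\delta^{-1})$ be the least integer with $\rho^{M-1}\le\delta$. Set $\delta_s=\delta\rho^{s-1}$ for $s<M$, and $\delta_M=\rho^{M-1}$. Then
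$$
\sum_{s=1}^M\delta_s=1,\qquad \delta_s\le\delta,\qquad \sum_{i>s}\delta_i=\rho^s\quad(s<M).
$$
Let $z=(z_1,\dots,z_M)$ consist of independent standard Gaussians in $\mathbb R^d$, and represent the covariate as
$$
x=x(z)=\sum_s\sqrt{\delta_s}\,z_s,\qquad y\sim\mathcal D(\cdot\mid x(z)).
$$
Given $x$, we can sample $z$ as $z_s=g_s+\sqrt{\delta_s}(x-x(g))$, where $g$ is an independent copy of $z$.

An **$s$-pair** consists of $(z,y)$ and $(z',y')$, where $z'_{>s}=z_{>s}$, the prefixes $z_{\le s}$ and $z'_{\le s}$ are independent, and the labels are conditionally independent. Its two covariates have correlation $\rho^s$. We therefore obtain an $s$-pair by taking two stream samples at lag $s$ and drawing the increments from their Gaussian conditional law.

To obtain $n$ independent pairs, use blocks of $M$ samples separated by gaps of length $G$. By the Markov property, the KL divergence of these blocks from independent blocks is at most $-\frac{nd}2\log(1-\rho^{2G})$. Some $G=O(\delta^{-1}\log(2nd))$ makes the total variation distance at most $0.01$. We treat the blocks as independent from now on.

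**The sweep.** Let $\mathcal A_s$ be the space of affine functions of $z_s$, with orthonormal basis $1,z_{s,1},\dots,z_{s,d}$.

> **Algorithm 1: Sweep.** Input: a function $\Phi(z,y)\in[-1,1]$ and a threshold $\tau$.
>
> 1. Let $V_0$ be the constant functions.
> 2. For $s=1,\dots,M-1$, let $b(z_{\le s})$ be the vector of product basis functions of $V_{s-1}\otimes\mathcal A_s$. Average $\Phi(z,y)\Phi(z',y')\,b(z_{\le s})b(z'_{\le s})^\top$ over fresh $s$-pairs and symmetrize. Define $V_s$ by the orthonormal basis of functions $u^\top b$, where $u$ ranges over the orthonormal eigenvectors with eigenvalue above $\tau^2/2$.
> 3. Let $V_M=V_{M-1}\otimes\mathcal A_M$, with basis $b$. Return $\hat f=\hat c^\top b$, where $\hat c$ is the empirical mean of $\Phi(z,y)b(z)$ on fresh samples.

The output has the form $\hat f(z)=A_1(z_1)\cdots A_M(z_M)$, where each $A_s$ is a matrix of affine functions. We call this a *train*.

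**Fractional lists.** Fix an equally spaced grid $-1=v_1<\dots<v_N=1$. For $\mu$ in the probability simplex $\Delta_N$, define
$$
\ell(\mu,y)=\int_0^4\big(1-k\,\mu(I_{y,u})\big)_+\,du,\qquad I_{y,u}=\{a:(y-v_a)^2\le u\}. \tag{1}
$$
This is convex in $\mu$, and has a computable subgradient $\partial\ell$ with entries in $[-4k,0]$.

> **Algorithm 2: List prediction.** The parameters $\Lambda,B,\eta,T$ are set in Appendix A.
>
> 1. Let $\mu^{(1)}(z)$ be uniform for all $z$.
> 2. For $t=1,\dots,T$, run Sweep for each $a\in[N]$ on
> $$\Phi_a(z,y)=\big(\partial_a\ell(\mu^{(t)}(z),y)-\Lambda\mu_a^{(t)}(z)\big)/B,$$
> obtaining $\hat f_a$. Put $h^{(t)}_a=\Lambda\mu^{(t)}_a+B\hat f_a$. Let $\mu^{(t+1)}(z)$ be the Euclidean projection of $\mu^{(t)}(z)-\eta h^{(t)}(z)$ onto $\Delta_N$.
> 3. Let $\bar\mu=T^{-1}\sum_{t\le T}\mu^{(t)}$. On input $x$, draw $z$ given $x$ and $U$ uniform on $(0,1]$. List the quantiles of $\bar\mu(z)$ at levels $(j-1+U)/k$, for $j\in[k]$.

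Each $\mu^{(t)}(z)$ is evaluated by replaying the updates, at the cost of at most $tN$ train evaluations. At the end we fix the seed $(g,U)$ by validation.

### 2.2 Theoretical Guarantees

**Theorem 2.1 (Lists).** *Suppose that $|y|\le1$, $\varepsilon\in(0,1/2]$ and $0<\delta\le(\varepsilon/k)^C$. Given a $(1-\delta)$-stream, Algorithm 2 runs in time $\mathrm{poly}(d,1/\delta)$. With probability at least $0.9$ it outputs a deterministic predictor $H$, computable in the same time, with $|H(x)|\le k$ and*
$$
\mathcal L(H)\le\mathrm{OPT}_k+\varepsilon .
$$

The proof is in Appendix A. The competing lines may have any norms and may be arbitrarily close to each other.

**Remark 2.2 (Unbounded labels).** It suffices that $\mathbb Ey^4\le1$. Clipping $y$ at $\pm1/\varepsilon$ changes it by at most $\varepsilon$ in $L^2$, and so changes $\sqrt{\mathcal L(H)}$ by at most $\varepsilon$ for every $H$. Rescaling then costs a polynomial in $1/\varepsilon$. The same applies to Theorem 3.1.

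**Remark 2.3 (The objective of EM).** EM descends the objective $-\mathbb E\log\sum_jw_je^{-\beta(y-\langle x,\theta_j\rangle)^2}$. Lemma A.1 also applies to the convex loss
$$
-\log\sum_a\big((1-\varepsilon)\mu_a+\varepsilon/N\big)e^{-\beta(y-v_a)^2},\qquad N\asymp(1+\beta)/\varepsilon,
$$
whose gradient is $O(N/\varepsilon)$. For $|y|\le 1$ and $\delta\le(\varepsilon/(1+\beta))^C$, it gives a randomized conditional density whose expected log-loss is within $O(\varepsilon)$ of the best such mixture with any number of components.

## 3 Learning the Regressors

### 3.1 The Algorithms

Both results of this section use a procedure that locates a large Fourier coefficient. Identify $\mathcal A_1\otimes\dots\otimes\mathcal A_M$, with complex coefficients, with $(\mathbb C^{d+1})^{\otimes M}$. Index $0$ stands for the constant function.

> **Algorithm 3: Find.** Input: a complex function $\Phi(x,y)$ with $|\Phi|\le1$.
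>
> 1. Run Sweep on $\operatorname{Re}\Phi$ or $\operatorname{Im}\Phi$, chosen by a fair coin. If $\hat f=0$, return $0$. Otherwise put $\psi=\hat f/\|\hat f\|$.
> 2. Sample $w_1,\dots,w_M\in\mathbb C^{d+1}$ in order, with joint density $|(w_1\otimes\dots\otimes w_M)^*\psi|^2$ relative to independent standard complex Gaussians. The conditional density of $w_s$ given its predecessors has the form $w^*\sigma_sw$. Record the Hermitian matrices $\sigma_s$.
> 3. Choose $s$ with probability $\delta_s$. Return $\hat\xi\in\mathbb R^d$ with $\hat\xi_j=\operatorname{Im}(\sigma_s)_{j0}/\sqrt{\delta_s}$.

To estimate parameters, we draw $t\sim\mathcal N(0,\lambda^{-2})$, run Find on $e^{ity}$, and record $\hat\xi/t$.

To minimize the loss with lines, we start from the zero line and repeatedly add the best line from a pool of candidates. A candidate is obtained by running Find on the Fourier transform of the loss reduction at a random frequency $t$, and adding a Cauchy perturbation to $\hat\xi/t$. Appendix B.1 gives the details.

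### 3.2 Theoretical Guarantees

**Theorem 3.1 (Lines).** *Under the assumptions of Theorem 2.1, there is an algorithm that runs in time $\mathrm{poly}(d,1/\delta)$ and, with probability at least $0.9$, outputs $m=O(k\log^2(k/\varepsilon))$ vectors such that*
$$
\mathbb E\min_{j\in[m]}\big(y-\langle x,\hat\theta_j\rangle\big)^2\le\mathrm{OPT}_k+\varepsilon .
$$

**Theorem 3.2 (Parameters).** *Let $R\ge\lambda>0$ and $\pi_{\min}\in(0,1]$ be given, and let $0<\delta\le c(\pi_{\min}\lambda/R)^4$. The labels may be unbounded. Fix any $\theta_1^*,\dots,\theta_k^*$ of norm at most $R$ with*
$$
\Pr\big(|y-\langle x,\theta_j^*\rangle|\le\lambda\big)\ge\pi_{\min}\qquad(j\in[k]). \tag{2}
$$
*From a $(1-\delta)$-stream, in time $\mathrm{poly}(d,k,1/\delta)$, one can output $O(\pi_{\min}^{-3}\log(2k))$ vectors such that, with probability at least $0.9$, each $\theta_j^*$ is within $C\lambda/\pi_{\min}$ of one of them.*

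Both proofs are in Appendix B.

**Remark 3.3 (Error floor).** The mass and misspecification conditions of [GM24] imply (2). Under (2) the error is optimal up to a constant. If $y=0$ and $\pi_{\min}\le1/2$, every vector of norm $\lambda/(2\pi_{\min})$ satisfies (2). A list of size $e^{o(d)}$ comes within half that norm of only a vanishing fraction of them.

## 4 Proof Sketches

### 4.1 Lists (Theorem 2.1)

Say that a complex function $g(z)$ has *rank at most $r$* if, for each $s<M$, it is a sum of $r$ products $u(z_{\le s})v(z_{>s})$. Let $Q_s$ be the orthogonal projection onto functions that are affine in $z_s$, and put
$$
\kappa(g)^2=\sum_s\|g-Q_sg\|^2 .
$$

**Lemma 4.1 (Sweep).** *Let $f=\mathbb E[\Phi\mid z]$, $\gamma,\zeta\in(0,1)$, $r\ge1$ and $\tau=\gamma/(M\sqrt r)$. Sweep uses $\mathrm{poly}(d,M,r,1/\gamma,1/\zeta)$ operations and evaluations of $\Phi$. Let $P$ be the orthogonal projection onto $V_M$. With probability at least $1-\zeta$, we have $\|\hat f-Pf\|\le\gamma$ and*
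$$
|\langle f-Pf,g\rangle|\le\gamma+\kappa(g)
$$
*for all $g$ of rank at most $r$ with $\|g\|\le1$.*

A polynomial in one linear form has small rank, and it has small $\kappa$ when $\delta$ is small. So the sweep preserves correlations with functions of a single line.

The min-loss couples $k$ lines, and applying the lemma to it directly would cost a rank exponential in $k$. The fractional loss (1) avoids this. It is convex in the empirical distribution of the $k$ predictions, which is an average of single-line functions. Quantile rounding converts it back to the min-loss exactly.

### 4.2 Lines and Parameters (Theorems 3.1 and 3.2)

**Lemma 4.2 (Find).** *Let $\alpha\in(0,1]$, $\Xi\ge1$ and $\delta\le\alpha^2/(144\,\Xi^4)$. Find can be run with $\mathrm{poly}(d,1/\delta)$ operations and evaluations of $\Phi$ so that the following holds. For each fixed $\xi$ with $\|\xi\|\le\Xi$ and $a:=|\mathbb E[\Phi(x,y)e^{-i\langle x,\xi\rangle}]|\ge\alpha$,*
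$$
\Pr\Big(\|\hat\xi-\xi\|\le C\sqrt{\log(2/a)}\Big)\ge c\alpha^2 .
$$

The error depends on neither $d$ nor $\|\xi\|$. Under (2), $e^{ity}$ correlates with $e^{it\langle x,\theta_j^*\rangle}$ at some $|t|\gtrsim\pi_{\min}/\lambda$, which leads to Theorem 3.2.

In Theorem 3.1, a useful line $\theta$ need not be identifiable. Consider the highest frequency $t$ at which its loss reduction is noticeable. At that frequency, Find locates $\theta$ to within roughly $1/t$. Higher frequencies contribute little, so the loss reduction survives blurring at scale $1/t$. A random line near the estimate therefore achieves it up to a logarithmic factor.

## 5 Lower Bounds

We use the following form of Learning with Errors (LWE). Let $q=q(n)\ge n$ be any polynomially bounded prime. Let $a$ be uniform in $\mathbb Z_q^n$, and let the errors $e$ and the entries of the secret $s$ be independent rounded Gaussians of standard deviation $\sqrt n$. The assumption is that no polynomial-time algorithm distinguishes samples $(a,\langle a,s\rangle+e\bmod q)$ from uniform samples with constant advantage. It follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [Reg09, ACPS09].

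**Theorem 5.1 (Correlation is necessary).** *Assume LWE. Fix $A\ge1$ and any efficiently computable choice of $\rho\in[0,1-\varepsilon^{1/7}]$. No $\mathrm{poly}(d,k,1/\varepsilon)$-time algorithm can, for every $\rho$-stream with $|y|\le1$, output with probability $0.9$ an efficiently computable $H$ with $|H(x)|\le k^{3/2}$ and $\mathcal L(H)\le A\cdot\mathrm{OPT}_k+\varepsilon$.*

**Theorem 5.2 (Extra lines are necessary).** *Fix $A\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\mathrm{poly}(d,k,1/\varepsilon)$-time algorithm outputs, with probability $0.9$, at most $Ak$ lines with loss at most $A\cdot\mathrm{OPT}_k+\varepsilon$. This holds even when $y\in\{0,1\}$ is an explicitly given, efficiently computable function of $x\sim\mathcal N(0,I_d)$.*

The proofs are in Appendix C. Theorem 5.2 covers polynomial-time runs of AM and EM with any efficient initialization.

## 6 Conclusion and Open Problems

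With slowly varying Gaussian covariates, mixed linear regression is agnostically learnable in fully polynomial time. Up to its exponent, the condition on the correlation is necessary. Several questions remain. What is the critical exponent of $1-\rho$? Do $O(k\log(1/\varepsilon))$ lines suffice? Does a similar result hold for log-concave covariates that follow a Langevin diffusion? Is there a practical variant of EM that makes use of lagged pairs?

## Appendix A: Proof of Theorem 2.1

We prove excess loss $O(\varepsilon)$; the theorem follows by rescaling $\varepsilon$. Take $N=\lceil1/\varepsilon\rceil+1$.

**Rounding is exact.** Each $I=I_{y,u}$ is an interval of indices. The quantile levels that map into $I$ form an interval of length $\mu(I)$. It contains one of the levels $(j-1+U)/k$ with probability $\min(1,k\mu(I))$. So the min-loss of the rounded list exceeds $u$ with probability $(1-k\mu(I_{y,u}))_+$. Integrating over $u$ shows that its expected min-loss equals $\ell(\mu,y)$.

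**The competitor.** Fix any $\theta_1,\dots,\theta_k$. Round each $\langle x,\theta_j\rangle$ to the nearest grid point, and let $\mu^*(x)$ be the empirical distribution of these $k$ points. Since $k\mu^*(I)$ is an integer, $\ell(\mu^*,y)$ is the min-loss of the rounded predictions. Clipping to $[-1,1]$ does not increase the distance to $y$, and rounding then moves a prediction by at most $\varepsilon$. Hence
$$
\mathbb E\,\ell(\mu^*(x),y)\le\mathbb E\min_j(y-\langle x,\theta_j\rangle)^2+4\varepsilon .
$$

By Lemma A.1 with $D=4k$, the loss of Algorithm 2, averaged over the seed $(g,U)$, is at most $\mathrm{OPT}_k+14\varepsilon$. Since $\mathrm{OPT}_k\le1$, Markov's inequality shows that a random seed has loss at most $\mathrm{OPT}_k+15\varepsilon$ with probability at least $\varepsilon/16$. Draw $C/\varepsilon$ seeds, estimate their losses within $\varepsilon$ on fresh samples, and keep the best. ∎

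### A.1 Gradient Descent

**Lemma A.1.** *Let $\ell(\mu,y)$ be bounded and convex in $\mu\in\Delta_N$, with an efficiently computable subgradient whose entries are bounded by $D\ge1$ in absolute value. Set*
$$
\Lambda=\frac{ND^2}\varepsilon,\quad B=D+\Lambda,\quad\gamma=\frac\varepsilon{NB},\quad\eta=\frac\varepsilon{9NB^2},\quad T=\Big\lceil\frac1{\eta\varepsilon}\Big\rceil ,
$$
*and suppose $\delta\le\gamma^{10}/4$. With probability $0.99$, in time $\mathrm{poly}(d,1/\delta)$, Algorithm 2 finds $\bar\mu$ with*
$$
\mathbb E\,\ell(\bar\mu(z),y)\le\mathbb E\,\ell(\mu^*(x),y)+10\varepsilon
$$
*for every $\mu^*:\mathbb R^d\to\Delta_N$ whose coordinates are convex combinations of functions $\mathbf 1\{\langle x,\theta\rangle\in I\}$, with $I$ an interval.*

*Proof.* Put $m=\lceil\gamma^{-4}\rceil$, so that $m\sqrt\delta\le\gamma$. Run every sweep with accuracy $\gamma$, $r=m+1$ and $\zeta=1/(100NT)$, and assume that all succeed. Lemmas 4.1 and A.2, together with $\|f-Pf\|\le1$, give $|\langle f-Pf,g\rangle|\le3\gamma$ for every halfspace indicator $g$. Therefore
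$$
|\langle f-Pf,\mu_a^*\rangle|\le6\gamma. \tag{3}
$$

Fix $t$ and $a$, and omit the superscript $t$. Let $F_a=\mathbb E[\partial_a\ell(\mu(z),y)\mid z]$. The corresponding sweep has $Bf=F_a-\Lambda\mu_a$, so
$$
F_a-h_a=B(f-Pf)+B(Pf-\hat f_a).
$$
The iterate $\mu_a$ need not have small rank, so (3) does not apply to it. The shift by $\Lambda\mu_a$ handles this. With $e=\mu_a-P\mu_a$,
$$
B\langle f-Pf,\mu_a\rangle=\langle F_a,e\rangle-\Lambda\|e\|^2\le\frac{D^2}{4\Lambda}.
$$
Combining this with (3) and $\|\mu_a-\mu_a^*\|\le1$, and summing over $a$,
$$
\langle F-h,\mu-\mu^*\rangle\le N\Big(\frac{D^2}{4\Lambda}+7B\gamma\Big)\le8\varepsilon. \tag{4}
$$

Projection onto $\Delta_N$ is nonexpansive at each $z$. Hence
$$
\|\mu^{(t+1)}-\mu^*\|^2\le\|\mu^{(t)}-\mu^*\|^2-2\eta\langle h^{(t)},\mu^{(t)}-\mu^*\rangle+\eta^2\|h^{(t)}\|^2 .
$$
We have $\|h_a^{(t)}\|\le3B$ and $\|\mu^{(1)}-\mu^*\|^2\le2$. Telescoping bounds the average of $\langle h^{(t)},\mu^{(t)}-\mu^*\rangle$ by $1/(\eta T)+9\eta NB^2/2\le2\varepsilon$. By convexity, the excess loss of $\bar\mu$ is at most the average of $\langle F^{(t)},\mu^{(t)}-\mu^*\rangle$. By (4) this is at most $10\varepsilon$. ∎

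### A.2 Proofs of Auxiliary Lemmas

**Proof of Lemma 4.1.** At step $s<M$, define
$$
c(z_{>s})=\mathbb E[f\,b\mid z_{>s}],\qquad\Gamma=\mathbb E[cc^\top].
$$
Bessel's inequality gives $\operatorname{tr}\Gamma\le1$. Given the common suffix, the two halves of an $s$-pair are independent, so the estimator in Step 2 has mean $\Gamma$. The prefixes are independent and $|\Phi|\le1$, so each entry has second moment at most $\mathbb Eb_i^2\,\mathbb Eb_j^2=1$.

By Chebyshev's inequality, $\mathrm{poly}(\dim b,1/\tau,M/\zeta)$ pairs estimate $\Gamma$ within $\tau^2/4$ in operator norm, except with probability $\zeta/M$. The quadratic form of $\Gamma$ is then at least $\tau^2/4$ on unit vectors in the retained space, and at most $\tau^2$ on unit vectors in the discarded space. The trace bound gives $\dim V_s\le4/\tau^2$. If this dimension bound ever fails, we stop and return $0$. Thus all matrices have polynomial size. In Step 3 each coordinate again has second moment at most $1$, so polynomially many samples give $\|\hat f-Pf\|\le\gamma$, except with probability $\zeta/M$.

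Let $P_s$ project onto $V_s\otimes L^2(z_{>s})$. Then $P_0=I$ and $P_M=P$. The projections $P_{s-1}$ and $Q_s$ commute, and $P_{s-1}\succeq P_{s-1}Q_s\succeq P_s$. Therefore
$$
f-Pf=\sum_{s\le M}P_{s-1}(I-Q_s)f+\sum_{s<M}E_s,\qquad E_s=(P_{s-1}Q_s-P_s)f .
$$
The terms of the first sum are projections of $f$ onto mutually orthogonal spaces, and the $s$-th is annihilated by $Q_s$. By Cauchy–Schwarz, their total inner product with $g$ is at most $\|f\|\kappa(g)\le\kappa(g)$ in absolute value.

For the second sum, $E_s=b^\top\Pi c$, where $\Pi$ projects onto the discarded eigenvectors. The bound on $\Gamma$ gives $|\langle E_s,uv\rangle|\le\tau$ for all unit functions $u(z_{\le s})$ and $v(z_{>s})$. The singular value decomposition of $g$ across this cut has at most $r$ terms, whose coefficients sum to at most $\sqrt r$. So $|\langle E_s,g\rangle|\le\tau\sqrt r=\gamma/M$. ∎

**Lemma A.2.**

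1. *If $g$ is a polynomial of degree at most $m$ in one linear form of $x$, then $g$ has rank at most $m+1$ and $\kappa(g)\le m\sqrt\delta\,\|g\|$.*
2. *Every halfspace indicator is within $m^{-1/4}$ in $L^2$ of such a polynomial of norm at most $1$.*
3. *The function $e_\xi=e^{i\langle x,\xi\rangle}$ has rank $1$ and $\kappa(e_\xi)\le\sqrt\delta\,\|\xi\|^2$.*

*Proof.* (1) Across a cut, the linear form is a prefix part plus a suffix part. Expanding in powers of the prefix part gives the rank bound. Next, normalize the form and write it as $\sqrt{\delta_s}\,X+\sqrt{1-\delta_s}\,Y$, where $X$ is a standard Gaussian linear form in $z_s$ and $Y$ is one in the other increments. The orthonormal Hermite polynomials satisfy
$$
H_n\big(\sqrt{\delta_s}X+\sqrt{1-\delta_s}Y\big)=\sum_{j=0}^n\sqrt{\tbinom nj\delta_s^j(1-\delta_s)^{n-j}}\;H_j(X)H_{n-j}(Y).
$$
The projection $Q_s$ keeps the terms with $j\le1$. Since $\Pr(\mathrm{Bin}(n,\delta_s)\ge2)\le m^2\delta_s^2$ for $n\le m$, we get $\|g-Q_sg\|^2\le m^2\delta_s^2\|g\|^2$. Now use $\sum_s\delta_s^2\le\delta$.

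(2) This is the standard noise-sensitivity argument [KOS08]. For independent standard Gaussians $X,Y$, the path $X\cos u+Y\sin u$ crosses a given level at most twice per period. By rotation invariance, Gaussians with correlation $\cos\varphi$ lie on opposite sides of that level with probability at most $\varphi/\pi$. So the Hermite coefficients of the indicator satisfy $2\sum_nc_n^2(1-\cos^n\varphi)\le\varphi/\pi$. Taking $\varphi=m^{-1/2}$ gives $\sum_{n>m}c_n^2\le m^{-1/2}$.

(3) The function is a product over $s$. The squared Hermite coefficients of its $s$-th factor are the Poisson probabilities with mean $\delta_s\|\xi\|^2$. Hence $\|e_\xi-Q_se_\xi\|^2\le\delta_s^2\|\xi\|^4$. ∎

## Appendix B: Proofs of Theorems 3.1 and 3.2

### B.1 Proof of Theorem 3.1

Start with the zero line. Let $r(x,y)\in[0,1]$ be the min-loss of the current lines at $(x,y)$, and define
$$
G(a)=G(a;x,y)=\big(r(x,y)-(y-a)^2\big)_+,\qquad\mathrm{gain}(\theta)=\mathbb E\,G(\langle x,\theta\rangle).
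$$
Adding the line $\theta$ lowers the loss by exactly $\mathrm{gain}(\theta)$. For any $k$ lines,
$$
r-\min_j(y-\langle x,\theta_j\rangle)^2\le\sum_jG(\langle x,\theta_j\rangle).
$$
So if the current loss is $\mathrm{OPT}_k+e$, then $\mathrm{gain}^*:=\sup_\theta\mathrm{gain}(\theta)\ge e/k$.

Apply Lemma B.1 with $\eta=c(\varepsilon/k)^2$ and $L=\log(1/\eta)$. Each added line replaces $e$ by at most $(1-\frac1{CkL})e+\eta$. Initially $e\le1$. After $\lceil CkL\log(2/\varepsilon)\rceil$ steps, $e\le\varepsilon/2+CkL\eta\le\varepsilon$. A union bound over the steps finishes the proof. ∎

**Lemma B.1 (One good line).** *Let $\eta\le1/3$, $L=\log(1/\eta)$ and $\delta\le\eta^C$. With $\mathrm{poly}(d,1/\delta,1/\zeta)$ operations and evaluations of $r$, one can find with probability $1-\zeta$ a line of gain at least $\mathrm{gain}^*/(CL)-\eta$.*

*Proof.* The claim is trivial if $\mathrm{gain}^*\le\eta$. Otherwise fix $\theta$ with $\mathrm{gain}(\theta)\ge\max(\eta,\mathrm{gain}^*/2)$. The function $G$ takes values in $[0,1]$ and vanishes outside $[-2,2]$. Thus $\mathrm{gain}(\theta)\le2/\|\theta\|$, and $\|\theta\|\le R:=2/\eta$.

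We describe a trial that produces a line of gain at least $\mathrm{gain}(\theta)/(CL)$ with probability at least $\eta^C$. It then suffices to repeat the trial, estimate all gains within $\eta/2$, and keep the best line.

*Step 1: the highest noticeable frequency.* Define
$$
\hat G(t)=\int G(a)e^{ita}\,da,\qquad F(t)=\mathbb E\big[\hat G(t)e^{-it\langle x,\theta\rangle}\big].
$$
The transform $\hat G$ has a closed form. We have $\int G\le4/3$, and $G'$ has total variation at most $8$, so $|\hat G(t)|\le\min(4/3,8/t^2)$. Also $|F|$ is even, $|F'|\le\frac43(2+R)\le2R$, and Fourier inversion gives $\mathrm{gain}(\theta)=\frac1{2\pi}\int F$.

Put $\alpha=\eta^2/256$. Then $\frac1{2\pi}\int\min(4\alpha,8/t^2)\,dt\le\eta/4$. Since $\mathrm{gain}(\theta)\ge\eta$, there is a largest $t_0\ge0$ with $|F(t_0)|\ge4\alpha$. It satisfies $t_0\le23/\eta$ and
$$
\frac1{2\pi}\int_{|u|>t_0}|F(u)|\,du\le\eta/4. \tag{5}
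$$

The trial draws $t$ uniformly from $[0,24/\eta]$. With probability at least $\eta^C$ we have $t\in(t_0,t_0+\alpha/R]$, and then $|F(t)|\ge2\alpha$. Run Find on $\Phi=\hat G(t)/2$ with $\Xi=24R/\eta$, and put $\tilde\theta=\hat\xi/t$. By Lemma 4.2, with probability at least $c\alpha^2$,
$$
\|\tilde\theta-\theta\|\le C\sqrt L/t. \tag{6}
$$
Condition on these events.

*Step 2: blurring.* Let $p_b(a)=\frac b{\pi(a^2+b^2)}$ be the Cauchy density of scale $b$. The de la Vallée Poussin kernel
$$
K(a)=\frac{\cos ta-\cos2ta}{\pi ta^2}
$$
has a Fourier transform with values in $[0,1]$, equal to $1$ on $[-t,t]$. Moreover $|K(a)|\le\min\big(\frac{3t}{2\pi},\frac2{\pi ta^2}\big)\le4p_{1/t}(a)$. By (5) and $G\ge0$,
$$
\mathrm{gain}(\theta)\le\mathbb E(G*K)(\langle x,\theta\rangle)+\frac\eta4\le4\,\mathbb E(G*p_{1/t})(\langle x,\theta\rangle)+\frac\eta4. \tag{7}
$$

*Step 3: realizing the blur by a random line.* By (6) and Gaussian estimates, outside a set of $x$ of probability $\eta/16$,
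$$
\|x\|\ge\frac\eta{100},\qquad\big|\|x\|-\sqrt d\big|\le C\sqrt L,\qquad|\langle x,\tilde\theta-\theta\rangle|\le\frac{C\sqrt L\min(\sqrt L,\|x\|)}t. \tag{8}
$$
Let $J$ be the set of integers $j$ for which $[2^j,2^{j+1})$ meets the range of $\|x\|$ allowed by the first two conditions. With the constant of (8), put
$$
W_j=1+2C\sqrt L\min(\sqrt L,2^j).
$$
Then $\sum_{j\in J}W_j=O(L)$. Indeed, there are $O(L)$ indices with $2^j\le\sqrt L$, and their second terms form a geometric series of sum $O(L)$. Only $O(1)$ indices have $2^j>\sqrt L$, because the allowed range has length $O(\sqrt L)$.

Define $u_j=\frac{W_j}{t2^j}\cdot\frac g{g_0}$, with independent $g\sim\mathcal N(0,I_d)$ and $g_0\sim\mathcal N(0,1)$. If $\|x\|\in[2^j,2^{j+1})$, then $\langle x,u_j\rangle$ is Cauchy with a scale $b'\in[W_j/t,2W_j/t]$. For $b\le b'$ and $|\Delta|\le b'$, we have
$$
p_b(a)\le3\,(b'/b)\,p_{b'}(a+\Delta),
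$$
because $(a+\Delta)^2+b'^2\le3(b'/b)^2(a^2+b^2)$. So for such $x$ satisfying (8),
$$
(G*p_{1/t})(\langle x,\theta\rangle)\le6W_j\,\mathbb E_{u_j}G(\langle x,\tilde\theta+u_j\rangle).
$$
Substituting in (7), and using $0\le G\le1$,
$$
\mathrm{gain}(\theta)\le24\sum_{j\in J}W_j\,\mathbb E\,\mathrm{gain}(\tilde\theta+u_j)+\eta/2 .
$$
Hence some $j\in J$ has $\mathbb E\,\mathrm{gain}(\tilde\theta+u_j)\ge\mathrm{gain}(\theta)/(CL)$. Gains lie in $[0,1]$, so half this value is attained with probability at least $\eta/(2CL)$. The trial picks $j$ uniformly from $J$, which has $O(L)$ elements, and returns $\tilde\theta+u_j$. ∎

### B.2 Proof of Theorem 3.2

Write $\nu=\pi_{\min}$, fix $\theta=\theta_j^*$, and put $a(t)=|\mathbb Ee^{it(y-\langle x,\theta\rangle)}|$. For $t\sim\mathcal N(0,\lambda^{-2})$, condition (2) gives
$$
\mathbb E_t\,a(t)\ge\mathbb E\,e^{-(y-\langle x,\theta\rangle)^2/(2\lambda^2)}\ge0.6\,\nu .
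$$
Call $t$ *good* if
$$
a(t)\ge\frac\nu{10}+e^{-50\lambda^2t^2/\nu^2}\qquad\text{and}\qquad\frac\nu{10}\le\lambda|t|\le\frac4{\sqrt\nu}.
$$
The exponential has mean $(1+100/\nu^2)^{-1/2}\le\nu/10$, and $a(t)\le1$. So the first condition holds with probability at least $0.4\nu$. The second fails with probability at most $0.08\nu+\nu/16$. Thus $t$ is good with probability at least $\nu/4$.

For good $t$ we have $\log(2/a(t))\le150\lambda^2t^2/\nu^2$. Apply Lemma 4.2 to $\Phi=e^{ity}$ and $\xi=t\theta$, with $\alpha=\nu/10$ and $\Xi=4R/(\lambda\sqrt\nu)$. Its condition on $\delta$ follows from $\delta\le c(\nu\lambda/R)^4$. With probability at least $c\nu^2$,
$$
\|\hat\xi/t-\theta\|\le\frac{C\sqrt{\log(2/a(t))}}{|t|}\le\frac{C\lambda}\nu .
$$
One trial therefore succeeds for $\theta_j^*$ with probability at least $c\nu^3$. Run $C\nu^{-3}\log(2k)$ independent trials and take a union bound over $j$. ∎

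### B.3 Proof of Lemma 4.2

**Overlap with a product vector.** One of $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$ has correlation at least $a/2$ with $e_\xi$. Run Sweep with $\gamma=\alpha/12$, $r=1$ and $\zeta=1/2$. Lemma A.2 gives $\kappa(e_\xi)\le\gamma$. So with probability at least $1/4$,
$$
|\langle\hat f,e_\xi\rangle|\ge a/2-3\gamma\ge a/4,\qquad\|\hat f\|\le2 .
$$
Condition on this event. The projection of $e_\xi$ onto $\bigotimes_s\mathcal A_s$ is a multiple, by a factor at most $1$, of the unit vector
$$
\phi=\bigotimes_s\phi_s,\qquad\phi_s=\frac{(1,\ i\sqrt{\delta_s}\,\xi)}{\sqrt{1+\delta_s\|\xi\|^2}} .
$$
Hence $|\phi^*\psi|\ge a_0:=a/8$.

**Implementation.** Standard complex Gaussians are normalized by $\mathbb Eww^*=I$. Contract the first $s-1$ factors of $\psi$ with $w_1^*,\dots,w_{s-1}^*$, and view the result as a matrix $\Psi_s$ whose $d+1$ rows correspond to factor $s$. The marginal density of $(w_1,\dots,w_s)$ is $\|w_s^*\Psi_s\|^2$. Therefore
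$$
\sigma_s=\Psi_s\Psi_s^*/\|\Psi_s\|_F^2 ,
$$
which is positive semidefinite with trace one.

We compute $\sigma_s$ from the contracted prefix, the coefficients of $A_s$, and the Gram matrix $K_s$ of the remaining factors of the train. These Gram matrices satisfy $K_M=1$ and $K_{s-1}=\mathbb E[A_sK_sA_s^\top]$, so the computation takes polynomial time. To sample $w_s$, choose an eigenvector of $\sigma_s$ with probability equal to its eigenvalue. Give that coordinate a uniform phase and a $\mathrm{Gamma}(2,1)$ squared modulus, and leave the other coordinates standard Gaussian.

**The conditional densities are close to those of $\phi$.** Let $\mathbb E$ denote expectation under the standard complex Gaussian measure, and let $w=w_1\otimes\dots\otimes w_M$. Consider the densities
$$
q=|w^*\psi|^2=\prod_sq_s,\qquad p=|w^*\phi|^2=\prod_sp_s,
$$
where $q_s=w_s^*\sigma_sw_s$ and $p_s=|w_s^*\phi_s|^2$. Since $\mathbb Eww^*=I$,
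$$
\mathbb E\sqrt{pq}\ge|\mathbb E\,\phi^*ww^*\psi|\ge a_0 .
$$
Let $\beta_s=\mathbb E_{w_s}\sqrt{p_sq_s}\in(0,1]$, a function of $w_1,\dots,w_{s-1}$. Under $q$, each factor of
$$
Z=\prod_s\frac{\sqrt{p_s/q_s}}{\beta_s}
$$
has conditional mean one, so $\mathbb E_qZ=1$. Let $\mathcal E$ be the event $\prod_s\beta_s\ge a_0/2$. Outside $\mathcal E$ we have $\sqrt{p/q}\le a_0Z/2$. Applying Cauchy–Schwarz on $\mathcal E$,
$$
a_0\le\mathbb E_q\sqrt{p/q}\le a_0/2+\sqrt{\textstyle\Pr_q(\mathcal E)} .
$$
Thus $\Pr_q(\mathcal E)\ge a_0^2/4$. On $\mathcal E$,
$$
\sum_s(1-\beta_s)\le\log(2/a_0). \tag{9}
$$

**From densities to matrices.** The matrix $D_s=\sigma_s-\phi_s\phi_s^*$ is Hermitian with trace zero. For standard Gaussian $w_s$, the variable $X=w_s^*D_sw_s$ has the law of $\sum_j\omega_j(Y_j-1)$, where the $\omega_j$ are the eigenvalues of $D_s$ and the $Y_j$ are independent unit exponentials. So $\mathbb EX^2=\|D_s\|_F^2$ and $\mathbb EX^4\le9\|D_s\|_F^4$. Hölder's inequality gives $\mathbb E|X|\ge\|D_s\|_F/3$. On the other hand, Cauchy–Schwarz gives
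$$
\mathbb E|X|=\mathbb E_{w_s}|q_s-p_s|\le\sqrt{(2-2\beta_s)(2+2\beta_s)}\le\sqrt{8(1-\beta_s)} .
$$
By (9), $\sum_s\|D_s\|_F^2\le72\log(2/a_0)$ on $\mathcal E$.

**Reading off $\xi$.** For $j\in[d]$ we have $(\phi_s\phi_s^*)_{j0}=i\sqrt{\delta_s}\,\xi_j/(1+\delta_s\|\xi\|^2)$. Hence
$$
\|\hat\xi-\xi\|\le\|D_s\|_F/\sqrt{\delta_s}+\delta\|\xi\|^3 ,
$$
and the last term is at most $1$. The index $s$ is chosen with probability $\delta_s$, so $\|D_s\|_F^2/\delta_s$ has mean $\sum_s\|D_s\|_F^2$. On $\mathcal E$, it is at most $144\log(2/a_0)$ with probability at least $1/2$. Altogether, with probability at least $a_0^2/32$, the error is at most $12\sqrt{\log(16/a)}+1$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Let $n$ be the LWE dimension. Set $d=n+1$, $k=n^6$ and $\varepsilon=k^{-7}$, so that $1-\rho\ge1/k$. Choose a prime $q\in[n^2k^2,2n^2k^2]$. The bounds $\|s\|_\infty\le n$ and $|e|\le n$ each fail with probability $e^{-\Omega(n)}$. Fix such an $s$.

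**Continuous samples.** Replace each sample $(a,b)$ by $a'=(a+u)/q$ and $b'=(b+u_0)/q$, with $(u,u_0)$ uniform in $[0,1)^{n+1}$. Then $a'$ is uniform in $[0,1)^n$. In the uniform case, $b'$ is uniform and independent of $a'$. In the LWE case,
$$
b'\equiv\langle a',s\rangle+e'\pmod1,\qquad e'=\frac{e+u_0-\langle u,s\rangle}q,
$$
and $|e'|\le3k^{-2}$ whenever $|e|\le n$. Note that $a'$ determines $u$.

**The stream.** The Toeplitz matrix $(\rho^{|i-j|})$ has all eigenvalues at least $\frac{1-\rho}{1+\rho}\ge\frac1{2k}$. So the covariates of an $n$-dimensional $\rho$-stream can be written as
$$
v_i=r_i+w_i/\sqrt{2k},
$$
where the $w_i$ are independent standard Gaussians and $(r_i)$ is an independent Gaussian sequence. Sample $(r_i)$. Then sample each $w_i$ from the standard Gaussian conditioned on
$$
\sqrt{2kn}\,v_i=\sqrt{2kn}\,r_i+\sqrt n\,w_i\equiv a_i'\pmod1 .
$$
This is coordinatewise discrete Gaussian sampling. By Poisson summation, $\sqrt n\,w\bmod1$ is within $e^{-\Omega(n)}$ of uniform for a standard Gaussian $w$. So any polynomially long sequence $(v_i)$ produced in this way is within $e^{-\Omega(n)}$ of the correct law.

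Adjoin an independent scalar autoregressive coordinate with the same $\rho$, giving covariates $x=(x_0,v)$. Set $y=b'$ if $x_0\in S=[1,1+k^{-3}]$, and $y=0$ otherwise. The covariate determines $a'$, while $e$ and $u_0$ are fresh. So the labels are conditionally independent with a common conditional law, as a $\rho$-stream requires. Put $p=\Pr(x_0\in S)=\Theta(k^{-3})$.

**The LWE case.** Here $b'=\sqrt{2kn}\,\langle v,s\rangle+e'-j$ for an integer $j$. The first term has standard deviation at most $\sqrt2\,n^5$, so $|j|\le k/3$ except with exponentially small probability. Take the zero line and the lines $(-j,\sqrt{2kn}\,s)$ for $|j|\le k/3$. These are at most $k$ lines. The zero line is exact when $x_0\notin S$ and always has loss at most $1$. When $x_0\in S$, the appropriate line has residual
$$
|e'+j(x_0-1)|\le4k^{-2},
$$
outside the exceptional events. Thus $A\cdot\mathrm{OPT}_k+\varepsilon=O(pk^{-4})$. A successful learner has loss $O(k^{-4})$ conditional on $x_0\in S$.

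**The uniform case.** Conditional on $x_0\in S$, the label is uniform on $[0,1)$ and independent of $x$. Every list of size at most $k^{3/2}$ then has loss at least $1/(12k^3)$.

Run the learner with its time bound and list size enforced, and clip its predictions to $[0,1]$. Estimate its conditional loss within $k^{-4}$, using fresh LWE samples converted one at a time with $x_0$ conditioned to lie in $S$. For large $n$ this distinguishes the two cases with constant advantage. ∎

### C.2 Proof of Theorem 5.2

For every fixed $r\ge3$ and $\gamma>0$, minimum vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within $r-1-\gamma$ [DGKR05]. Fix $r>2A+2$ and an $r$-uniform hypergraph on $[d]$ with at least one edge. Put $u=1/(32Ard)$, and choose $\tau=1/\mathrm{poly}(d)$ with $(Ad^r+1)\tau^2<u^2/2$.

For each edge $e$, define
$$
R_e=\{x:\ x_v\in[1,1+\tau]\text{ for all }v\in e\}.
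$$
These regions have a common probability $p\ge(\tau/20)^r$. Let $y=1$ on their union and $y=0$ elsewhere. Set $\varepsilon=(\tau/20)^r\tau^2$.

Suppose that there is a vertex cover of size $k-1$. The coordinate vectors of its vertices, together with the zero line, have loss at most $d^rp\tau^2$. Hence
$$
A\cdot\mathrm{OPT}_k+\varepsilon<pu^2/2. \tag{10}
$$

Conversely, consider at most $2Ad$ lines. For each nonzero line $\theta$, mark a coordinate of largest absolute value. Suppose that some edge $e$ has no marked vertex. Given the coordinates in $e$ of a point $x\in R_e$, the prediction $\langle x,\theta\rangle$ is Gaussian. Its standard deviation is some $\sigma\ge\|\theta\|_\infty$, and its mean is at most $2r\sigma$ in absolute value.

If $\sigma\ge1/(8r)$, its density is at most $4r$. Otherwise its mean is at most $1/4$ in absolute value, and its density on $[1/2,3/2]$ is at most $1$. In both cases, and trivially for the zero line,
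$$
\Pr\big(|1-\langle x,\theta\rangle|\le u\ \big|\ R_e\big)\le8ru .
$$
By a union bound, all the lines miss the label by more than $u$ on at least half of $R_e$. Their loss is then at least $pu^2/2$.

Run the supposed learner for $k=2,\dots,d+1$, and keep the smallest marked set that is a vertex cover. When $k-1$ is the minimum cover size, (10) forces the marked set to be a cover, and its size is at most $Ak\le2A(k-1)$. This gives a randomized $2A$-approximation, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
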